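# Complexity of Many Views from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the Rademacher Bound for Co-regularized Kernel Classes

**Abstract.** This note concerns the two-sided bound of Maillard and Vayatis on the Rademacher complexity of multi-view kernel predictors under norm, smoothness and agreement penalties. We give a short proof that needs neither a kernel space for the averaged predictors nor an appeal to the Khintchine–Kahane inequality. We first exhibit one representing vector for each labeled point, then estimate a random signed sum of these vectors by removing one term at a time. The upper bound is obtained exactly as published. The published lower bound is false: its factor $2^{-1/4}$ has to be $2^{-1/2}$. We prove it with this factor, and a toy example shows that both constants are then optimal. The same vectors also give the empirical $L_2$-diameter of the class.

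## 1 Introduction

A web page can be described by its text or by the links pointing to it, and a broadcast by its sound or by its images. When labels are scarce, it is natural to train one predictor on each description and to require that the predictors agree on unlabeled data (Blum & Mitchell, 1998). Co-regularization (Sindhwani et al., 2005a) turns this requirement into a quadratic penalty. Its effect on the Rademacher complexity was computed for two views in (Rosenberg & Bartlett, 2007). Theorem 1 of (Maillard & Vayatis, 2009) extends the computation to any number of views and adds a graph-Laplacian penalty. A related two-view bound is given in (Sun, 2011).

Two routes to such results are known. The original one diagonalizes the kernel matrices, discards their null spaces, maximizes a linear form over an ellipsoid, and returns to the data through the Sherman–Morrison–Woodbury formula. The simplest we know of is due to (Sindhwani & Rosenberg, 2008), and to (Rosenberg et al., 2009) for many views. It equips the averaged predictors with the norm of their cheapest decomposition, proves that they form a Reproducing Kernel Hilbert Space (RKHS), computes its kernel, and applies the standard bound for RKHS balls.

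On both routes the lower bound rests on the sharp Khintchine–Kahane inequality (Szarek, 1976), (Latała & Oleszkiewicz, 1994). The usual short proof of that inequality uses the spectrum of the discrete cube (see also (De et al., 2016)). For real coefficients, (Tang & Tkocz, 2026) recently deduced it from a comparison of the first and third moments.

Here we shorten both halves of the argument. For the algebraic half, we treat the penalty as a squared norm on tuples of predictors, an idea taken from (Sindhwani et al., 2005b) and (Sindhwani & Rosenberg, 2008). We never pass to the space of averages, and one matrix identity suffices. For the probabilistic half, we follow the third-moment strategy of Tang and Tkocz, but obtain their comparison directly for vectors, from the triangle inequality. Removing one summand for such a purpose is a familiar device in Stein's method (Chen et al., 2011).

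One correction is unavoidable. **The lower bound printed in (Maillard & Vayatis, 2009) is false, and we prove it with the best valid constant**, which is the one appearing in (Sun, 2011). The upper bound, the explicit formula and the generality of the theorem are unchanged.

Section 2 describes the class of predictors. Section 3 states the complexity bound and a by-product on the $L_2$-diameter. Section 4 settles the constants on an example, and Section 5 compares the argument with earlier ones. Complete proofs are in the Appendix.

## 2 Setup for Multi-view Co-regularization

We fix $n=l+u$ points $x_i=(x_i^{(1)},\dots,x_i^{(V)})$, each seen in $V$ views. The first $l\ge1$ points are labeled.

**Predictors.** View $v$ carries a real RKHS with kernel $k_v$, inner product $\langle\cdot,\cdot\rangle_v$ and norm $\|\cdot\|_v$. Let $\mathcal L$ be the space of tuples $f=(f^{(1)},\dots,f^{(V)})$ with $f^{(v)}\in\operatorname{span}\{k_v(x_j^{(v)},\cdot)\}_{j\le n}$. Such a tuple predicts with
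$$\phi_f(x)=\frac1V\sum_{v=1}^V f^{(v)}(x^{(v)}).$$
We write $\mathbf f^{(v)}\in\mathbb R^n$ for the values of $f^{(v)}$ on the sample, and $\mathbf f\in\mathbb R^{nV}$ for these vectors stacked.

**Penalties.** The parameters are numbers $\lambda_v>0$ and $\gamma_v,c^L_{v,w},c^U_{v,w}\ge0$, together with a symmetric positive semidefinite $n\times n$ matrix $L$, typically an average of graph Laplacians. These conditions are implicit in (Maillard & Vayatis, 2009), where the $\lambda_v$ are inverted, square roots of the agreement weights are taken, and each penalty is treated as a nonnegative symmetric form. Let $C_{v,w}$ be the diagonal matrix with $l$ entries $c^L_{v,w}$ followed by $u$ entries $c^U_{v,w}$.

**Definition 1 (Penalty and class).** For $f\in\mathcal L$, the complexity, smoothness and agreement terms add up to
$$\operatorname{Pen}(f)=\sum_v\lambda_v\|f^{(v)}\|_v^2+\sum_v\gamma_v\,\mathbf f^{(v)T}L\,\mathbf f^{(v)}+\sum_{v\ne w}(\mathbf f^{(v)}-\mathbf f^{(w)})^TC_{v,w}(\mathbf f^{(v)}-\mathbf f^{(w)}).$$
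We set $\mathcal J(r)=\{\phi_f: f\in\mathcal L,\ \operatorname{Pen}(f)\le r\}$ and $\mathcal J=\mathcal J(1)$.

**Definition 2 (Rademacher complexity).** With independent uniform signs $\sigma_1,\dots,\sigma_l$,
$$R_l(\mathcal J)=\mathbb E\sup_{\phi\in\mathcal J}\Big|\frac2l\sum_{i=1}^l\sigma_i\phi(x_i)\Big|.$$

The original statement also assumes that the zero predictor has loss at most 1 (Assumption A1). This serves only to place the output of the learning algorithm in $\mathcal J$, and we do not need it.

## 3 Complexity Bounds

### 3.1 Preliminaries

*Block matrices.* Let $K^{(v)}=(k_v(x_i^{(v)},x_j^{(v)}))_{i,j\le n}$, which may be singular. The $nV\times nV$ matrices $\overline K$, $\tilde\lambda$, $\tilde\gamma$ and $L_I$ are block-diagonal, with $v$-th blocks $K^{(v)}$, $\lambda_vI_n$, $\gamma_vI_n$ and $L$ respectively. The smoothness term is $\mathbf f^T\tilde\gamma L_I\mathbf f$.

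*Labeled points.* The matrix $\Pi\in\mathbb R^{nV\times l}$ consists of $V$ stacked copies of $\binom{I_l}{0_{u,l}}$. If $(e_i)$ is the standard basis of $\mathbb R^l$, then $\mathbf f^T\Pi e_i=V\phi_f(x_i)$.

*Pairs of views.* The matrix $\delta$ maps $\mathbf f$ to the stacked differences $\mathbf f^{(v)}-\mathbf f^{(w)}$, indexed by the ordered pairs $v\neq w$. The diagonal matrix $C$ has the corresponding blocks $C_{v,w}$. The agreement term is $\mathbf f^T\delta^TC\delta\,\mathbf f$.

### 3.2 Rademacher Complexity

**Theorem 1 (Maillard–Vayatis bound, with the sharp lower constant).** *The matrices*

- $B=(I+\tilde\lambda^{-1}\tilde\gamma L_I\overline K)^{-1}$,
- $J'=\sqrt C\,\delta\,\tilde\lambda^{-1}B^T\,\overline K\Pi$,
- $M'=\sqrt C\,\delta\,\overline KB\tilde\lambda^{-1}\delta^T\sqrt C$,
- $\Gamma=\Pi^T\overline KB\tilde\lambda^{-1}\Pi-J'^T(I+M')^{-1}J'$

*are well defined, and*
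$$\frac1{\sqrt2}\cdot\frac{2b}{Vl}\ \le\ R_l(\mathcal J)\ \le\ \frac{2b}{Vl},$$
*where $b\ge0$ is given by*
$$b^2=\operatorname{tr}\Gamma=\operatorname{tr}\big(B\tilde\lambda^{-1}\Pi\,\Pi^T\overline K\big)-\operatorname{tr}\big(J'^T(I+M')^{-1}J'\big).$$

This is the quantity $b$ of (Maillard & Vayatis, 2009). We have only written their labeled kernel blocks $K_L$ as $\overline K\Pi$ or $\Pi^T\overline K$, as the dimensions require.

The proof explains the formula. For the inner product defined by the penalty, $\Gamma$ is the Gram matrix of the vectors $g_i$ representing the maps $f\mapsto V\phi_f(x_i)$. The complexity is $2/(Vl)$ times the mean length of $\sum_i\sigma_ig_i$, and $b$ is the root mean square of that length.

### 3.3 Empirical Diameter

The same Gram matrix determines the diameter that Maillard and Vayatis use for parameter selection.

**Theorem 2 (Empirical $L_2$-diameter).** *Let $d^2$ be the largest eigenvalue of $\Gamma$, with $d\ge 0$. For every $r\ge0$,*
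$$\sup_{\phi,\psi\in\mathcal J(r)}\Big(\frac1l\sum_{i=1}^l\big(\phi(x_i)-\psi(x_i)\big)^2\Big)^{1/2}=\frac{2d\sqrt r}{V\sqrt l}.$$

To compare with their Theorem 2, put $J_2=\sqrt C\delta\tilde\lambda^{-1}B^T$. Since $J'=J_2\overline K\Pi$, the nonzero eigenvalues of $\Gamma$ are those of
$$\big(B\tilde\lambda^{-1}-J_2^T(I+M')^{-1}J_2\overline K\big)\Pi\,\Pi^T\overline K.$$
Their statement has $J_2\tilde\lambda^{-1}$ in place of $J_2\overline K$. We take this to be a misprint: multiplying all $k_v$ and $\lambda_v$ by a common factor leaves the class unchanged, but rescales the second term of the printed expression.

## 4 A Toy Example

Take any $V$ and any agreement weights, with $k_v\equiv1$, $\lambda_v=1$ and $\gamma_v=0$. Each $f^{(v)}$ is a constant $a_v$, and $\operatorname{Pen}(f)\ge\sum_va_v^2$, with equality when all the $a_v$ coincide. Hence $\mathcal J$ consists of the constants of absolute value at most $V^{-1/2}$.

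In Theorem 1 we have $B=I$, and every entry of $\overline K\Pi$ equals 1. So $J'=0$ and $b^2=Vl$, which gives
$$R_l(\mathcal J)=\frac{2b}{Vl}\cdot\frac{\mathbb E|\sigma_1+\dots+\sigma_l|}{\sqrt l}.$$
The last factor is $1$ for $l=1$ and $2^{-1/2}$ for $l=2$. Both bounds of Theorem 1 are therefore attained, for every number of views.

The case $l=2$ refutes the published inequality $R_l(\mathcal J)\ge2^{-1/4}\cdot2b/(Vl)$. So does every sufficiently large $l$, because the factor tends to $\sqrt{2/\pi}\approx0.798$, whereas $2^{-1/4}\approx0.841$.

## 5 Discussion and Conclusion

The proof of Theorem 1 uses matrix multiplication, the reproducing property, the triangle inequality and the Cauchy–Schwarz inequality.

Compared with the original route, singular kernel matrices need no separate treatment, because we never invert the penalty in coefficient coordinates. The diagonalization, the projection and the ellipsoid lemma all disappear. What remains of the Woodbury formula is the one-line identity (2).

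Compared with the RKHS route, there is no minimization over decompositions and no new function space whose completeness and kernel must be established. The two terms of $b^2$ come out directly in their published form.

Finally, the inequality that both routes quote is proved here in the single computation (3), followed by Cauchy–Schwarz. No expansion on the discrete cube is involved. For real coefficients, the inequality in (3) and its use with Cauchy–Schwarz are due to (Tang & Tkocz, 2026, Lemma 1 and Section 5.2). They prove it either by Schur-concavity and differentiation, or by an integral identity and a convex comparison with uniform variables. A further transfer argument is then needed to pass from real coefficients to vectors. Computation (3) replaces all of these steps.

## References

- Blum, A., Mitchell, T.: Combining labeled and unlabeled data with co-training. In: COLT 1998, pp. 92–100 (1998)
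- Chen, L.H.Y., Goldstein, L., Shao, Q.-M.: Normal Approximation by Stein's Method. Springer (2011)
- De, A., Diakonikolas, I., Servedio, R.A.: A robust Khintchine inequality, and algorithms for computing optimal constants in Fourier analysis and high-dimensional geometry. SIAM J. Discrete Math. 30 (2016). arXiv:1207.2229
- Latała, R., Oleszkiewicz, K.: On the best constant in the Khinchin–Kahane inequality. Studia Math. 109, 101–104 (1994)
- Maillard, O.-A., Vayatis, N.: Complexity versus agreement for many views: Co-regularization for multi-view semi-supervised learning. In: Algorithmic Learning Theory. Springer (2009)
- Rosenberg, D.S., Bartlett, P.L.: The Rademacher complexity of co-regularized kernel classes. In: AISTATS 2007, PMLR 2, pp. 396–403 (2007)
- Rosenberg, D.S., Sindhwani, V., Bartlett, P.L., Niyogi, P.: Multiview point cloud kernels for semisupervised learning. IEEE Signal Processing Magazine 26(5), 145–150 (2009)
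- Sindhwani, V., Niyogi, P., Belkin, M.: A co-regularization approach to semi-supervised learning with multiple views. In: ICML Workshop on Learning with Multiple Views (2005a)
- Sindhwani, V., Niyogi, P., Belkin, M.: Beyond the point cloud: From transductive to semi-supervised learning. In: ICML 2005 (2005b)
- Sindhwani, V., Rosenberg, D.S.: An RKHS for multi-view learning and manifold co-regularization. In: ICML 2008, pp. 976–983 (2008)
- Sun, S.: Multi-view Laplacian support vector machines. In: Advanced Data Mining and Applications. Springer (2011). arXiv:1307.7024
- Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Math. 58, 197–208 (1976)
- Tang, C., Tkocz, T.: Szarek and Ball made simple. arXiv:2610.28384 (2026)

## Appendix - Proofs

### Proof of Theorem 1

Put $G=\overline K\tilde\lambda^{-1}$, $S=\tilde\gamma L_I$ and $D=\sqrt C\delta$. The matrices $G$ and $S$ are symmetric positive semidefinite. Since $\tilde\lambda$ commutes with block-diagonal matrices, the definitions become
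$$B=(I+SG)^{-1},\qquad J'=D(GB)^T\Pi,\qquad M'=DGBD^T,\qquad \Gamma=\Pi^TGB\Pi-J'^T(I+M')^{-1}J'.$$

Both inverses exist. If $(I+SG)w=0$, then $w^TGw+(Gw)^TS(Gw)=0$, so $Gw=0$ and $w=-SGw=0$. Moreover $GB=B^T(G+GSG)B$ is symmetric positive semidefinite, and hence so is $M'$.

The penalty is the squared norm $\|f\|^2$ of the following inner product on $\mathcal L$:
$$\langle f,g\rangle=\sum_v\lambda_v\langle f^{(v)},g^{(v)}\rangle_v+\mathbf f^T(S+D^TD)\,\mathbf g.\tag{1}$$

**Lemma 1.** *There are $g_1,\dots,g_l\in\mathcal L$, with Gram matrix $\Gamma$, such that $\langle f,g_i\rangle=V\phi_f(x_i)$ for all $f\in\mathcal L$.*

*Proof:* Let $Z=(I+M')^{-1}J'$ and $W=B(\Pi-D^TZ)$. As $GB$ is symmetric, $DGW=J'-M'Z=Z$. Therefore
$$W+(S+D^TD)GW=(I+SG)W+D^TZ=\Pi.\tag{2}$$
Define $g_i$ from the column $w=We_i$ by
$$g_i^{(v)}=\lambda_v^{-1}\sum_{j=1}^n w^{(v)}_j\,k_v(x_j^{(v)},\cdot).$$
Its vector of values is $\mathbf g_i=Gw$. By (1), the reproducing property and (2),
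$$\langle f,g_i\rangle=\mathbf f^Tw+\mathbf f^T(S+D^TD)Gw=\mathbf f^T\Pi e_i=V\phi_f(x_i).$$
Taking $f=g_j$ shows that the Gram matrix is $\Pi^TGW=\Pi^TGB\Pi-J'^TZ=\Gamma$. $\square$

**Lemma 2.** *Let $g_1,\dots,g_l$ lie in a real inner product space, and put $X=\sum_i\sigma_ig_i$ and $b=(\sum_i\|g_i\|^2)^{1/2}$. Then $b/\sqrt2\le\mathbb E\|X\|\le b$.*

*Proof:* Let $Y_i=X-\sigma_ig_i$. This vector is independent of $\sigma_i$. It is also the average of $X$ over $\sigma_i$, so $\mathbb E\|Y_i\|\le\mathbb E\|X\|$. Expanding the square gives
$$\|X\|^2=b^2+\sum_i\sigma_i\langle Y_i,g_i\rangle.$$
Thus $\mathbb E\|X\|^2=b^2$, and the upper bound follows by Cauchy–Schwarz.

Now multiply the expansion by $\|X\|$ and take expectations. Each $\|Y_i\|\,\sigma_i\langle Y_i,g_i\rangle$ has mean zero and may be subtracted. Since $\big|\|X\|-\|Y_i\|\big|\le\|g_i\|$ and $|\langle Y_i,g_i\rangle|\le\|Y_i\|\|g_i\|$, we get
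$$\begin{aligned}\mathbb E\|X\|^3&=b^2\,\mathbb E\|X\|+\sum_i\mathbb E\Big[\big(\|X\|-\|Y_i\|\big)\,\sigma_i\langle Y_i,g_i\rangle\Big]\\&\le b^2\,\mathbb E\|X\|+\sum_i\|g_i\|^2\,\mathbb E\|Y_i\|\ \le\ 2b^2\,\mathbb E\|X\|.\end{aligned}\tag{3}$$
By Cauchy–Schwarz,
$$b^4=\big(\mathbb E\|X\|^2\big)^2\le\mathbb E\|X\|\;\mathbb E\|X\|^3\le2b^2\big(\mathbb E\|X\|\big)^2.$$
This is the lower bound when $b>0$, and the case $b=0$ is trivial. $\square$

The vectors of Lemma 1 satisfy $\sum_i\|g_i\|^2=\operatorname{tr}\Gamma=b^2$, and
$$R_l(\mathcal J)=\frac2{Vl}\,\mathbb E\sup_{\|f\|\le1}\Big|\Big\langle f,\sum_i\sigma_ig_i\Big\rangle\Big|=\frac2{Vl}\,\mathbb E\Big\|\sum_i\sigma_ig_i\Big\|.$$
Lemma 2 now gives both bounds of Theorem 1. $\square$

### Proof of Theorem 2

The differences of two elements of $\mathcal J(r)$ are exactly the $\phi_f$ with $\|f\|\le2\sqrt r$. Let $f$ range over this ball, and $t$ over the unit sphere of $\mathbb R^l$. By Lemma 1,
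$$V\sup_f\Big(\sum_{i=1}^l\phi_f(x_i)^2\Big)^{1/2}=\sup_t\sup_f\Big\langle f,\sum_it_ig_i\Big\rangle=2\sqrt r\,\sup_t\sqrt{t^T\Gamma t}=2d\sqrt r.$$
Dividing by $V\sqrt l$ completes the proof. $\square$
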